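# Extreme Risk Measures: A One-Lemma Convergence Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

The paper *Extreme Risk Measures: Estimation and Optimization via Stochastic Approximation* (ERM) estimates extreme Value at Risk by three coupled recursions with adaptive importance sampling. We derive their almost sure convergence from one short comparison lemma, which rests only on the convergence of $L^2$-bounded martingales. No differential equation, Lyapunov function, stability theorem or separation of timescales is used. We assume Robbins–Monro step sizes, an integrable sufficient statistic, a unique quantile carrying no atom, and eventually bounded second moments of the weighted samples. The last condition is weaker than bounds that ERM uses in its proof but omits from its statement. A Gaussian example shows that the printed statement is false without it. ERM's optimization theorem is also false as printed. We prove its stationarity conclusion for bounded iterates and a $C^1$ objective, under standard step-size conditions, vanishing inner-loop errors, and either a condition on the critical values or a smoothness and summability condition. We do not recover its second-order conclusion.

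## 1 Introduction

Let $\mathbf X$ be a random vector in $\mathbb R^d$ with law $\mathbb P_x$, let $\phi$ be a bounded measurable return function, and fix $\rho\in(0,1)$. Write $S(\gamma)=\mathbb P_x(\phi\ge\gamma)$. The quantile and superquantile of the return are

$$q=\mathrm{VaR}_\rho(\mathbb P_x)=\sup\{\gamma:S(\gamma)\ge\rho\},\qquad \mathrm{CVaR}_\rho(\mathbb P_x)=\mathbb E_{\mathbb P_x}[\phi\mid\phi\ge q].$$

For small $\rho$, direct simulation seldom reaches the tail. ERM therefore samples from a surrogate law, which it fits to the tail while estimating $q$. Its central convergence result, Theorem 2, identifies the limits of the quantile estimate, the surrogate parameter and a running average of returns. Its Theorem 3, which it calls its main result, uses that estimator inside an optimization loop. We treat both.

### 1.1 Related Work

ERM proves its Theorem 2 with the two-timescale ODE method, the Borkar–Meyn stability theorem and a differential inclusion (Borkar, 2008). Recursions combining quantile estimation with cross-entropy fitting also appear in (Fort et al., 2014) and (Joseph & Bhatnagar, 2018). Other adaptive importance samplers for quantiles are studied in (Egloff & Leippold, 2010) and (He et al., 2021).

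The shortest comparable proofs we know are the basic consistency proofs in (Bardou et al., 2009) and (Bercu et al., 2021), both for unweighted samples. They quote a Robbins–Monro or Robbins–Siegmund theorem for the quantile. They then solve the companion recursion explicitly and apply Kronecker's lemma and the Cesàro or Toeplitz lemma. Recent alternatives to the ODE method include (Karandikar et al., 2025) and (Vidyasagar, 2026).

Our ingredients are classical. Removing a convergent noise series and then arguing along each path goes back to (Blum, 1954). Lemma 1(b) is a one-sided variant of the sequence lemma with which (Derman & Sacks, 1959) proved Dvoretzky's theorem. Testing a monotone estimating function at fixed levels on both sides of its root is the usual consistency argument for monotone Z-estimators (van der Vaart, 1998, Lemma 5.10).

### 1.2 Our contribution

We observe that each of the three recursions eventually satisfies the same inequality,

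$$x_{t+1}\le\max(x_t,b)+a_t\xi_{t+1}. \tag{1}$$

Here $b$ is a level above the intended limit, and $\xi_{t+1}$ is the update direction evaluated at a *fixed level* instead of at $x_t$. Its moment bounds therefore do not involve $x_t$, and no boundedness of $x_t$ has to be proved first. One elementary lemma about (1) replaces the convergence theorems and summation lemmas listed above.

Theorem 1 gives all three limits of ERM's Theorem 2, after the misprints listed in Section 3.1 are corrected. Its hypotheses are weaker than those ERM's proof uses. They include a moment condition missing from ERM's statement, and Proposition 1 shows that this condition cannot simply be dropped. Theorem 2 is a repaired version of the first assertion of ERM's Theorem 3.

### 1.3 Paper Outline

Section 2 states the lemma. Section 3 treats estimation and Section 4 treats optimization. All proofs are in the Appendix.

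### 1.4 Summary of Notation

We write $\mathbb I\{\cdot\}$ for an indicator, $\|\cdot\|$ for the Euclidean norm, $\mathcal F_t$ for the history before iteration $t$, and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. "Eventually" means from some time on, and that time may depend on the sample path. A *step sequence* is a deterministic positive sequence with $\sum_t a_t=\infty$ and $\sum_t a_t^2<\infty$.

## 2 Background

The one limit theorem behind our convergence proofs is that a martingale bounded in $L^2$ converges almost surely.

**Lemma 1.** *Let $\{a_t\}$ be a step sequence. Let $\xi_{t+1}$ be $\mathcal F_{t+1}$-measurable with $\mathbb E_t|\xi_{t+1}|<\infty$, and put $\mu_t=\mathbb E_t\xi_{t+1}$. Almost surely on the event $\{\limsup_t\mathbb E_t\xi_{t+1}^2<\infty\}$, the following hold.*

*(a) The series $\sum_t a_t(\xi_{t+1}-\mu_t)$ converges, and $a_t\xi_{t+1}\to0$.*

*(b) If $\limsup_t\mu_t<0$ and a real sequence $\{x_t\}$ eventually satisfies (1), then $\limsup_t x_t\le b$.*

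*Proof.* See the Appendix. $\square$

Changing all signs gives the *mirror form* of (b): if $\liminf_t\mu_t>0$ and eventually $x_{t+1}\ge\min(x_t,b)+a_t\xi_{t+1}$, then $\liminf_t x_t\ge b$.

## 3 Quantile and Superquantile Estimation Algorithm

### 3.1 Algorithm

The surrogates $Q_\theta$ form a minimal natural exponential family with densities $h(x)\exp(\theta^\top\Gamma(x)-K(\theta))$. The parameter ranges over the interior $\Theta$ of the natural parameter set. The mean map $m(\theta)=\int\Gamma\,dQ_\theta$ is a homeomorphism from $\Theta$ onto an open set. The algorithm requires $\mathbb P_x\ll Q_\theta$, and we write $\zeta_\theta=d\mathbb P_x/dQ_\theta$.

---

**Algorithm 1** [ERM's estimation algorithm]

Fix $\lambda\in[0,1]$ and finite initial values. For $t=0,1,\dots$:

1. Put $\theta_t=m^{-1}(\eta_t)$. If $\eta_t\notin m(\Theta)$, use any fixed point of $\Theta$.
2. With probability $\lambda$, draw $X_{t+1}\sim\mathbb P_x$ and put $U_{t+1}=1$. Otherwise draw $X_{t+1}\sim Q_{\theta_t}$ and put $U_{t+1}=\zeta_{\theta_t}(X_{t+1})$.
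3. Draw $Y_{t+1}\sim Q_{\theta_t}$ and put $W_{t+1}=\zeta_{\theta_t}(Y_{t+1})$.
4. Update

$$\gamma_{t+1}=\gamma_t+\alpha_tU_{t+1}\big(\mathbb I\{\phi(X_{t+1})\ge\gamma_t\}-\rho\big),\tag{2}$$

$$\eta_{t+1}=\eta_t+\beta_tW_{t+1}\mathbb I\{\phi(Y_{t+1})\ge\gamma_t\}\big(\Gamma(Y_{t+1})-\eta_t\big),\tag{3}$$

$$\bar\eta_{t+1}=\bar\eta_t+\tfrac1{t+1}\big(\phi(Y_{t+1})-\bar\eta_t\big).\tag{4}$$

---

We have corrected four points in the printed version.

- ERM starts from $\gamma_0=-\infty$, which would never move.
- Its line 6 multiplies $\eta_t$ by the complementary indicator. Recursion (3) is the one analyzed in its Eq. (56).
- It allows the normalization $t^{-c}$ with $c\ge1$ in the running average. For $c>1$ that average tends to zero, so we take $c=1$.
- It prints the limit of $\bar\eta_t$ with $\Gamma$ in place of $\phi$. Its Eq. (72) has $\phi$.

**Assumption (A1):** $\{\alpha_t\}$ and $\{\beta_t\}$ are step sequences.

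**Assumption (A2):** $\int\|\Gamma\|\,d\mathbb P_x<\infty$.

**Assumption (A3):** $S(\gamma)>\rho$ for every $\gamma<q$, and $\mathbb P_x(\phi=q)=0$.

ERM additionally requires $\alpha_t/\beta_t\to0$ and a lower bound on $\alpha_t$. We need neither. Assumption (A3) is the local form of ERM's standing convention that the distribution function of the return is continuous and can be inverted to give $q$.

### 3.2 Convergence Analysis

Define

$$v(\theta)=\int(1+\|\Gamma\|^2)\,\zeta_\theta\,d\mathbb P_x,\qquad B=\Big\{\limsup_t v(\theta_t)<\infty\Big\},\qquad \eta^*=\mathbb E_{\mathbb P_x}[\Gamma\mid\phi\ge q].$$

**Theorem 1.** *Let (A1)–(A3) hold. Almost surely on $B$:*

*(i) $\gamma_t\to\mathrm{VaR}_\rho(\mathbb P_x)$;*

*(ii) $\eta_t\to\eta^*$;*

*(iii) $\bar\eta_t\to\int\phi\,dQ_{\theta^*}$, provided $\theta^*=m^{-1}(\eta^*)$ is defined.*

*In particular, these limits hold almost surely if the weights $\zeta_{\theta_t}$ are uniformly bounded and $\int\|\Gamma\|^2d\mathbb P_x<\infty$.*

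*Proof.* See the Appendix. $\square$

The last sentence of the theorem is the case in which ERM's proof operates. Its step (B3) bounds the weights by a constant attributed to its Assumption (A2), although that assumption contains no such constant. Its proof of Lemma 6 uses $\int\|\Gamma\|^2d\mathbb P_x<\infty$. Without some condition of this kind the result fails.

**Proposition 1.** *Take $\mathbb P_x=\mathcal N(0,4)$, $Q_\theta=\mathcal N(\theta,1)$, $\Gamma(x)=x$, $\phi=\arctan$, $\rho=1/2$, $\alpha_t=(t+1)^{-1}$ and $\beta_t=(t+1)^{-2/3}$. Then (A1)–(A3) and all printed hypotheses of ERM's Theorem 2 hold. Yet the probability that $\gamma_t\to q$ and $\eta_t$ converges is zero. The same is true with ERM's printed line 6 in place of (3).*

*Proof.* See the Appendix. $\square$

**Remark.** If $\theta^*$ is defined and $v$ is bounded near it, then $\eta_t\to\eta^*$ implies $B$. In that case $B$ is exactly the event of convergence, up to a null set. The proofs of (i) and (ii) allow any $\mathcal F_t$-measurable choice of $\theta_t$, so these two limits hold almost surely if $\theta_t$ is confined to a set on which $v$ is bounded. The proof of (i) does not use $\mathbb P_x(\phi=q)=0$.

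**Remark.** The limit in (iii) is a mean under the surrogate and need not equal the superquantile. Running (3) in parallel with $\phi$ in place of $\Gamma$ gives an estimator that tends to $\mathrm{CVaR}_\rho(\mathbb P_x)$ almost surely on $B$. Part 2 of the proof covers this recursion too.

## 4 Superquantile Optimization Algorithm

ERM's Algorithm 2 maximizes an objective $J$ on $\mathbb R^p$, intended to be $J(\omega)=\mathrm{CVaR}_\rho(\mathbb P_\omega)$, by

$$\omega_{t+1}=\omega_t+a_t\Delta_t\,\frac{\widehat J_t^+-\widehat J_t^-}{2c_t}.\tag{5}$$

Here $c_t>0$, and $\Delta_t$ is uniform on $\{-1,1\}^p$ and independent of $\mathcal F_t$. The estimates $\widehat J_t^\pm$ of $J(\omega_t\pm c_t\Delta_t)$ come from inner runs of Algorithm 1 of length $N_t$. Let $H=\{\omega:\nabla J(\omega)=0\}$.

ERM's Theorem 3 asserts that bounded iterates approach $H$, but its hypotheses bound $a_t$ and $N_t$ only from above. Take $\mathbb P_\omega=\mathcal N(\omega,1)$, $\phi=\arctan$, $a_t=2^{-t}$, $c_t=1/(t+1)$ and $N_t=1$. The inner estimates are averages of values of $\phi$, so the increments in (5) are summable and the iterates are bounded. However, $J'>0$ everywhere, so $H$ is empty.

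ERM's proof tacitly uses $\sum_t a_t=\infty$, and it relies on the vanishing of the scaled inner error

$$\varepsilon_t=\frac{\widehat J_t^+-\widehat J_t^-}{2c_t}-\frac{J(\omega_t+c_t\Delta_t)-J(\omega_t-c_t\Delta_t)}{2c_t}.$$

We make both conditions hypotheses.

### 4.1 Related Work

Recursion (5) is the simultaneous perturbation method of (Spall, 1992). Our argument follows the pattern of (Bertsekas & Tsitsiklis, 2000): first the objective converges, and then the gradient vanishes. The condition on critical values below is standard (Benaïm, 1999).

**Theorem 2.** *Let $J$ be continuously differentiable, let $\{a_t\}$ be a step sequence, let $c_t\to0$, and let $\varepsilon_t\to0$ almost surely. Assume one of the following:*

*(a) $J(H)$ has empty interior;*

*(b) $\nabla J$ is locally Lipschitz and $\sum_t a_t(c_t+|\varepsilon_t|)<\infty$ almost surely.*

*Then $\operatorname{dist}(\omega_t,H)\to0$ almost surely on $\{\sup_t\|\omega_t\|<\infty\}$. If $H$ is discrete, then (a) holds automatically, and on the same event $\omega_t$ converges almost surely to a point of $H$.*

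*Proof.* See the Appendix. $\square$

**Remark.** Condition (a) also holds when $J\in C^p$, since the critical values then have measure zero (Morse, 1939). Outside these automatic cases, assuming (a) or (b) is an addition to ERM's hypotheses. The hypothesis on $\varepsilon_t$ concerns the function that the inner loop really estimates. For $J=\mathrm{CVaR}_\rho$, this calls in general for the estimator of the preceding remark, run for long enough. We give no explicit inner length.

**Remark.** ERM further claims that the limit has a negative semidefinite Hessian when $H$ is discrete. We do not prove this, and it does not follow from the hypotheses above. With $p=1$, $J(\omega)=\omega^2$, $\omega_0=0$ and $\varepsilon_t=0$, the iterates remain at the minimum.

## 5 Conclusion

Comparing each update with its value at a fixed level reduces all three limits of the estimator to inequality (1). Given (A1)–(A3), it suffices that the weighted samples have eventually bounded second moments. The relative speed of the two step sequences plays no role in consistency.

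## References

- ERM. *Extreme Risk Measures: Estimation and Optimization via Stochastic Approximation.* Manuscript; the copy used names no authors.
- Bardou, O., Frikha, N., Pagès, G. (2009). Computing VaR and CVaR using stochastic approximation and adaptive unconstrained importance sampling. *Monte Carlo Methods Appl.* 15.
- Benaïm, M. (1999). Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII.*
- Bercu, B., Costa, M., Gadat, S. (2021). Stochastic approximation algorithms for superquantiles estimation. *Electron. J. Probab.* 26.
- Bertsekas, D. P., Tsitsiklis, J. N. (2000). Gradient convergence in gradient methods with errors. *SIAM J. Optim.* 10.
- Blum, J. R. (1954). Approximation methods which converge with probability one. *Ann. Math. Statist.* 25.
- Borkar, V. S. (2008). *Stochastic Approximation: A Dynamical Systems Viewpoint.* Cambridge University Press.
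- Derman, C., Sacks, J. (1959). On Dvoretzky's stochastic approximation theorem. *Ann. Math. Statist.* 30.
- Egloff, D., Leippold, M. (2010). Quantile estimation with adaptive importance sampling. *Ann. Statist.* 38.
- Fort, G., Moulines, E., Schreck, A., Vihola, M. (2014). Convergence of Markovian stochastic approximation with discontinuous dynamics. arXiv:1403.6803.
- He, S., Jiang, G., Lam, H., Fu, M. C. (2021). Adaptive importance sampling for efficient stochastic root finding and quantile estimation. arXiv:2102.10631.
- Joseph, A. G., Bhatnagar, S. (2018). A cross entropy based optimization algorithm with global convergence guarantees. arXiv:1801.10291.
- Karandikar, R. L., Rao, B. V., Vidyasagar, M. (2025). Revisiting stochastic approximation and stochastic gradient descent. arXiv:2505.11343.
- Morse, A. P. (1939). The behavior of a function on its critical set. *Ann. of Math.* 40.
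- Spall, J. C. (1992). Multivariate stochastic approximation using a simultaneous perturbation gradient approximation. *IEEE Trans. Automat. Control* 37.
- van der Vaart, A. W. (1998). *Asymptotic Statistics.* Cambridge University Press.
- Vidyasagar, M. (2026). Convergence of two time-scale stochastic approximation: a martingale approach. arXiv:2603.14481.

## Appendix

**Proof of Lemma 1:**

(a) For an integer $L$, multiply the $t$-th term of the series by $\mathbb I\{\mathbb E_t\xi_{t+1}^2\le L\}$. The partial sums then form a martingale with second moments at most $L\sum_t a_t^2$, so they converge almost surely. On the given event, for $L$ large, only finitely many terms have been changed. Hence the original series converges. Its terms tend to zero and $\mu_t$ is bounded, so $a_t\xi_{t+1}\to0$.

(b) Put $r_t=\sum_{k\ge t}a_k(\xi_{k+1}-\mu_k)$, which tends to zero, and $y_t=x_t+r_t$. Choose $\delta>0$ with $\mu_t\le-\delta$ eventually, and let $\epsilon>0$. Adding $r_{t+1}$ to both sides of (1) gives, eventually,

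$$y_{t+1}\le\max(y_t,\,b+r_t)+a_t\mu_t\le\max(y_t,\,b+\epsilon)-\delta a_t .$$

Since $\sum_t a_t=\infty$, the sequence $y_t$ cannot stay above $b+\epsilon$. Once it is at most $b+\epsilon$, it remains so. Thus $\limsup_t x_t\le b+\epsilon$. $\square$

**Proof of Theorem 1:**

We abbreviate $X_{t+1},Y_{t+1},U_{t+1},W_{t+1}$ to $X,Y,U,W$. By change of measure, for $\mathbb P_x$-integrable $f$,

$$\mathbb E_t[Uf(X)]=\mathbb E_t[Wf(Y)]=\int f\,d\mathbb P_x,\qquad \mathbb E_tU^2\le1+v(\theta_t),\qquad \mathbb E_t\big[W^2(1+\|\Gamma(Y)\|^2)\big]=v(\theta_t).$$

On $B$, these identities give the second-moment condition of Lemma 1 in Parts 1 and 2. In particular, Lemma 1(a) gives $\alpha_tU\to0$ and $\beta_tW\to0$. All levels below are rational, so only countably many null sets are discarded.

**Part 1: The quantile.** Fix $q<b'<b$ and put $\xi_{t+1}=U(\mathbb I\{\phi(X)\ge b'\}-\rho)$. Its conditional mean is $S(b')-\rho<0$. Eventually $\alpha_tU\le b-b'$, and then there are two cases.

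- If $\gamma_t\ge b'$, the indicator in (2) is at most the one in $\xi_{t+1}$. So $\gamma_{t+1}\le\gamma_t+\alpha_t\xi_{t+1}$.
- If $\gamma_t<b'$, then $\gamma_{t+1}\le b-\rho\alpha_tU\le b+\alpha_t\xi_{t+1}$.

Thus (1) holds, and Lemma 1(b) gives $\limsup_t\gamma_t\le b$.

For $b<b'<q$, the same formula defines a $\xi_{t+1}$ with conditional mean $S(b')-\rho>0$, by (A3). Eventually $\alpha_tU\le b'-b$. If $\gamma_t\le b'$, then $\gamma_{t+1}\ge\gamma_t+\alpha_t\xi_{t+1}$. Otherwise $\gamma_{t+1}\ge b+(1-\rho)\alpha_tU\ge b+\alpha_t\xi_{t+1}$. The mirror form gives $\liminf_t\gamma_t\ge b$. This proves (i).

**Part 2: The surrogate parameter.** For $w\in[0,1]$ and real $x,z,b$,

$$x+w(z-x)\le\max(x,b)+w(z-b).\tag{6}$$

Indeed, the left side is nondecreasing in $x$, so we may replace $x$ by $\max(x,b)$, which is at least $b$.

Let $f$ be a coordinate of $\Gamma$ and $x_t$ the corresponding coordinate of $\eta_t$. (The argument applies equally to $f=\phi$.) Fix $b>f^*:=\mathbb E_{\mathbb P_x}[f\mid\phi\ge q]$. Eventually $\beta_tW\le1$, so (3) and (6) give (1) with $a_t=\beta_t$ and

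$$\xi_{t+1}=W\,\mathbb I\{\phi(Y)\ge\gamma_t\}\,(f(Y)-b).$$

By (i), (A2), (A3) and dominated convergence,

$$\mu_t=\int_{\{\phi\ge\gamma_t\}}(f-b)\,d\mathbb P_x\ \longrightarrow\ S(q)(f^*-b)<0,$$

where $S(q)\ge\rho>0$. Hence $\limsup_t x_t\le f^*$. Applying this to $-f$ and $-x_t$ proves (ii).

**Part 3: The running average.** By (ii) and continuity of $m^{-1}$ on the open set $m(\Theta)$, we have $\theta_t\to\theta^*$. The densities converge pointwise, so Scheffé's lemma gives $\int\phi\,dQ_{\theta_t}\to\int\phi\,dQ_{\theta^*}$.

Fix $b>\int\phi\,dQ_{\theta^*}$. By (4) and (6), inequality (1) holds with $a_t=1/(t+1)$ and the bounded variable $\xi_{t+1}=\phi(Y)-b$. Its conditional mean has a negative limit, so $\limsup_t\bar\eta_t\le b$. Changing signs proves (iii).

Finally, if $\zeta_{\theta_t}\le M$ for all $t$ and $\int\|\Gamma\|^2d\mathbb P_x<\infty$, then $v(\theta_t)\le M\int(1+\|\Gamma\|^2)\,d\mathbb P_x$. So $B$ has probability one. $\square$

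**Proof of Proposition 1:**

Here $q=0$ and $\theta_t=\eta_t$, and the hypotheses are immediate. The variables $Z_t=Y_{t+1}-\eta_t$ are independent standard normals. Since $\mathbb P(Z_t\ge\sqrt{1.9\log t})=t^{-0.95+o(1)}$ is not summable, the second Borel–Cantelli lemma shows that almost surely $Z_t\ge\sqrt{1.9\log t}$ infinitely often.

On such a path, suppose that $\gamma_t\to0$ and that $\eta_t$ converges. Along these times $Y_{t+1}\to\infty$, so eventually $\phi(Y_{t+1})\ge\gamma_t$ and

$$W_{t+1}=\tfrac12\exp\Big(\tfrac12Z_t^2-\tfrac18(\eta_t+Z_t)^2\Big)=\exp\Big(\big(\tfrac38+o(1)\big)Z_t^2\Big)\ge t^{0.7}.$$

Therefore $\eta_{t+1}-\eta_t=\beta_tW_{t+1}Z_t\to\infty$ along these times, a contradiction. With the printed line 6 the increment is $\beta_tW_{t+1}Y_{t+1}$, which also tends to infinity. $\square$

**Proof of Theorem 2:**

Put $g_t=\nabla J(\omega_t)$ and $s_t=\Delta_t^\top g_t$. Then $\mathbb E_ts_t^2=\|g_t\|^2$ and $s_t^2\le p\|g_t\|^2$. By Lemma 1(a), almost surely on the event of bounded iterates, $r_t=\sum_{k\ge t}a_k(s_k^2-\|g_k\|^2)$ exists and tends to zero. Fix such a path.

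Since $\nabla J$ is uniformly continuous on bounded sets, (5) and the mean value theorem give

$$\omega_{t+1}-\omega_t=a_t\Delta_t(s_t+o(1))=O(a_t),\qquad J(\omega_{t+1})-J(\omega_t)=a_t(s_t^2+o(1)).$$

So the bounded sequence $y_t=J(\omega_t)+r_t$ satisfies

$$y_{t+1}-y_t=a_t(\|g_t\|^2+\delta_t),\qquad\delta_t\to0.\tag{7}$$

**Part 1: $y_t$ converges.** Under (b), $\delta_t=O(a_t+c_t+|\varepsilon_t|)$, so $\sum_t a_t|\delta_t|<\infty$. The sequence $y_t-\sum_{k<t}a_k\delta_k$ is bounded and nondecreasing, so it converges, and so does $y_t$.

Under (a), suppose that $y_t$ does not converge. Choose $b\notin J(H)$ strictly between its lower and upper limits. Then $y_t\ge b>y_{t+1}$ infinitely often. Along these times, (7) forces $y_t\to b$ and $\|g_t\|^2<-\delta_t\to0$. A limit point of the corresponding $\omega_t$ lies in $H$ and has $J=b$, a contradiction.

**Part 2: $g_t\to0$.** Suppose $\|g_t\|\ge2\epsilon>0$ for infinitely many $t$. The steps are $O(a_t)$ and $\nabla J$ is uniformly continuous on bounded sets. Hence there is $\tau>0$ such that, for each such $t$, we have $\|g_k\|\ge\epsilon$ whenever $k\ge t$ and $\sum_{j=t}^{k-1}a_j<\tau$. Let $n$ be the first index with $\sum_{j=t}^{n-1}a_j\ge\tau$. For large such $t$, (7) gives $y_n-y_t\ge\tau\epsilon^2/2$, contradicting Part 1.

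Every limit point of the bounded sequence $\omega_t$ therefore lies in $H$, so $\operatorname{dist}(\omega_t,H)\to0$. If $H$ is discrete, it is countable, which gives (a). Being closed, it also has only finitely many points in each ball. Since $\omega_{t+1}-\omega_t\to0$, the iterates converge to one of them. $\square$
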